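\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\KL}[2]{D_{\mathrm{KL}}(#1\,\|\,#2)}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{The Complexity of Optimal Steering to Exact Fairness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distribution is \emph{ideal} if every cost-sensitive Bayes optimal classifier on it is exactly fair. Sharma et al.\ (2025) proposed to repair data and language model representations by steering them to the ideal distribution nearest in KL divergence, and they treated restricted versions of this problem for Gaussian classes. We show that the problem cannot be approximated in general, even for two groups with Gaussian classes. For every $\varepsilon>0$, it is NP-hard to distinguish data within $\varepsilon$ of an ideal Gaussian distribution from data at divergence at least $1/\varepsilon$ from every ideal distribution with the same group sizes, parametric or not.

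We also identify tractable cases. We characterize all ideal Gaussian distributions. When the classes in each group share a covariance, the best ideal distribution of the same kind is given by one strictly convex program. This holds for any number of groups and any number $k$ of classes, in every dimension $d\ge k-1$. For two classes, the nearest ideal Gaussian distribution can be computed to high accuracy in polynomial time if the classes differ only in their means or only in their covariances. If they differ in both, this is NP-hard, even when only one of two groups is changed.
\end{abstract}

\section{Introduction}

Whoever prepares a dataset or a representation seldom knows which costs its users will assign to errors. Fair pre-processing \cite{kamiran,calmon} therefore tries to repair the data once, so that models fitted to it later are fair. Concept erasure and affine steering pursue the same aim inside language models \cite{leace,singh}. The underlying view is that the conflict between fairness and accuracy comes from bias in the data and disappears when the bias is removed \cite{blum,dutta}.

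Dutta et al.\ \cite{dutta} turned this view into an optimization problem: find the distribution nearest in KL divergence on which there is no conflict. They measured fairness by error exponents. Sharma, Deshpande, Bhattacharyya and Shah \cite{sharma} gave a formulation in terms of the usual fairness criteria. They call a distribution ideal if its Bayes optimal classifier is exactly fair for every cost matrix. They propose the nearest ideal distribution as a target for steering, and its divergence from the data as a measure of bias. This differs from computing the best fair classifier, or the fairness--accuracy curve, on a fixed distribution \cite{xian,zhang,soft}.

Their paper is the closest earlier work. It gives sufficient conditions for Gaussian classes to be ideal. Subject to those conditions, and for two classes and two groups, it gives a convex program when one group changes and a line search in one dimension when both change. Its multi-class experiments use diagonal covariances and a heuristic choice of scale. It describes the general problem as intractable, without a proof. Three questions remain. Which Gaussian distributions are ideal? When can the nearest one be found? Can the proposed measure of bias at least be approximated?

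\subsection{Our Results}

\begin{itemize}
\item \textbf{Optimal steering cannot be approximated} (Theorem \ref{thm:gap}). For two groups and many Gaussian classes, it is NP-hard to tell an optimum of at most $\varepsilon$ from one of at least $1/\varepsilon$. The same instances are hard for Gaussian targets, for arbitrary targets, and for every family in between.

\item \textbf{An exact description of ideal Gaussians} (Theorem \ref{thm:char}). Equal class proportions and two algebraic identities are necessary and sufficient. For two classes, or for shared covariances, the identities say that the groups are affine images of each other. For three classes this is no longer true.

\item \textbf{A convex program for many classes and groups} (Theorem \ref{thm:convex}). Suppose the classes in each group share a covariance, so that the Bayes classifier is linear. A change of variables makes the problem of changing all subgroups strictly convex. The size of the matrix variable does not depend on the dimension or on the number of groups.

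\item \textbf{The complexity of the binary problem} (Proposition \ref{prop:sort} and Theorem \ref{thm:binary}). Two classes that differ only in covariance are handled by sorting eigenvalues. When means and covariances both differ, computing the nearest ideal Gaussian distribution is NP-hard, already in the affirmative action setting of \cite{sharma}.
\end{itemize}

Several ingredients are classical. Ideality is equivalence of statistical experiments in Blackwell's sense \cite{blackwell}, together with equal priors, and we test it with the Hellinger transform \cite{torgersen}. Fitting one affine map to several Gaussians is studied in speech recognition \cite{gales}. Our convex program is a relative of the Bures--Wasserstein barycenter \cite{agueh,bhatia}. Theorem \ref{thm:gap} starts from the linear systems of Arora, Babai, Stern and Sweedyk \cite{abss}. Hardness is known for Wasserstein barycenters of many measures \cite{altschuler} and for distances between torus orbits \cite{burgisser}, but our reductions use neither result.

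\section{Problem Setup and Preliminaries}

We follow the notation of \cite{sharma}. A distribution $D$ governs features $X\in\R^d$, a class $Y\in\{0,\dots,k-1\}$ and a group $A\in\{0,\dots,m-1\}$, with $k,m\ge2$. We write $q_{ia}=\Pr(Y=i,A=a)$, and $P_{ia}$ for the law of $X$ given $Y=i,A=a$. We call $D$ \emph{Gaussian} if all $q_{ia}>0$ and $P_{ia}=\N(\mu_{ia},\Sigma_{ia})$ with $\Sigma_{ia}\succ0$. Matrix norms are Frobenius norms.

Let $\eta(x,a)$ be the vector of probabilities $\Pr(Y=i\mid X=x,A=a)$. Given a cost matrix $C\in\R^{k\times k}$, the Bayes optimal classifier $h_C$ predicts a label $y$ that minimizes $\sum_iC_{yi}\eta_i(x,a)$, with ties going to the smallest label. A classifier $h$ satisfies \emph{demographic parity} if $\Pr(h=y\mid A=a)$ is independent of $a$ for each $y$. It satisfies \emph{equal opportunity} \cite{hardt} if the same holds for $\Pr(h=y\mid Y=y,A=a)$.

\begin{definition}[\cite{sharma}]
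$D$ is \emph{ideal} for a fairness criterion if $h_C$ satisfies that criterion for every $C$.
\end{definition}

Our inputs are Gaussian with rational parameters. As in \cite{sharma}, we assume $q_{ia}=p_iw_a$ for probability vectors $p$ and $w$, which the reweighing of \cite{kamiran} ensures. The \emph{steering program} is
\begin{equation}\label{eq:program}
\text{minimize }\KL{\tilde D}{D}\quad\text{over ideal $\tilde D$ with }\tilde q_{ia}=q_{ia}\text{ for all }i,a.
\end{equation}
Lemma \ref{lem:posterior} shows that the choice of criterion does not matter here. The \emph{Gaussian program} also requires $\tilde D$ to be Gaussian. Its \emph{affirmative action} version further requires $\tilde P_{i1}=P_{i1}$ for all $i$. An algorithm solves a program \emph{to high accuracy} if it returns a feasible point within $\varepsilon$ of the optimal value, in time polynomial in the input length and $\log(1/\varepsilon)$.

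\section{Ideal Gaussian Distributions}\label{sec:ideal}

Let $\nu_a$ be the law of $\eta(X,A)$ given $A=a$.

\begin{lemma}\label{lem:posterior}
$D$ is ideal for demographic parity if and only if all the $\nu_a$ are equal. In that case it is also ideal for equal opportunity. The converse of the last statement holds if $D$ is Gaussian or if $Y$ and $A$ are independent.
\end{lemma}

From now on, ``ideal'' means that the $\nu_a$ are equal.

\subsection{Necessary and Sufficient Conditions}

For Gaussian $D$ and a probability vector $t\in\R^k$, set
\[
\Lambda_a(t)=\sum_it_i\Sigma_{ia}^{-1},\qquad
Q_a(t)=\min_{x\in\R^d}\sum_it_i(x-\mu_{ia})^\top\Sigma_{ia}^{-1}(x-\mu_{ia}).
\]

\begin{theorem}\label{thm:char}
A Gaussian distribution is ideal if and only if $Y$ and $A$ are independent, the polynomials $\det\Lambda_a(t)$ are constant multiples of each other, and the functions $Q_a(t)$ are all equal.
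\end{theorem}

By the Schur complement formula, $Q_a(t)\det\Lambda_a(t)$ is the determinant of a matrix of order $d+1$ that is linear in $t$. Evaluation at a random point therefore tests ideality in randomized polynomial time.

\begin{definition}
A Gaussian distribution is \emph{aligned} if $Y$ and $A$ are independent and there are Gaussians $P_0,\dots,P_{k-1}$ and invertible affine maps $T_a$ such that $P_{ia}$ is the image of $P_i$ under $T_a$, for all $i$ and $a$.
\end{definition}

Aligned distributions are ideal, since an invertible map of the features does not change $\nu_a$. The sufficient conditions of \cite[Proposition 3.2]{sharma} imply alignment through the particular maps $T_a(x)=\Sigma_{0a}^{1/2}x+\mu_{0a}$.

\begin{corollary}\label{cor:aligned}
Let $D$ be Gaussian. If $k=2$, or if the classes of some group share a covariance, then $D$ is ideal if and only if it is aligned.
\end{corollary}

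Appendix \ref{app:ideal} proves the results of this section.

\section{Finding the Nearest Ideal Distribution}\label{sec:alg}

\subsection{Classes That Differ in Their Means}

Suppose that $\Sigma_{ia}=\Sigma_a$. Let $E$ be a $k\times(k-1)$ matrix whose columns form an orthonormal basis of the orthogonal complement of $(\sqrt{p_i})_i$. Define
\[
M_a=\Sigma_a^{-1/2}\big[\sqrt{p_0}\,\mu_{0a},\dots,\sqrt{p_{k-1}}\,\mu_{k-1,a}\big]E ,
\]
and, for $s\ge0$,
\[
\chi(s)=\tfrac12\big(s+\sqrt{s^2+4}\big),\qquad \psi(s^2)=s\chi(s)+2\log\chi(s).
\]
For a symmetric matrix $R$ of order $k-1$ with $0\preceq R\prec I$, let
\[
F(R)=\sum_aw_a\Big(\|M_a\|^2-\tr\psi(M_aRM_a^\top)\Big)-\log\det(I-R).
\]

\begin{theorem}[Changing all subgroups]\label{thm:convex}
Let $\Sigma_{ia}=\Sigma_a$ and $d\ge k-1$. Then $F$ is strictly convex, and the minimum of \eqref{eq:program} over aligned $\tilde D$ equals $\frac12\min_RF(R)$. It is attained with a shared covariance in each group. This problem can be solved to high accuracy, with $k$, $m$ and $d$ all part of the input.
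\end{theorem}

The optimal distribution is recovered from $R$ with one singular value decomposition per group. The competitors in the theorem include every feasible point of the parametric programs in \cite{sharma}. By Corollary \ref{cor:aligned}, they also include every ideal Gaussian distribution with shared covariances, and every ideal Gaussian distribution when $k=2$.

\begin{corollary}[Affirmative action]\label{cor:aff}
In the same setting, the affirmative action version of the Gaussian program has value $\frac12F\big(K(I+K)^{-1}\big)$, where $K=M_1^\top M_1$.
\end{corollary}

\begin{remark}
Replacing $\psi(t)$ and $-\log\det(I-R)$ by their leading terms $2\sqrt t$ and $\tr R$ turns $F$ into the Bures--Wasserstein barycenter objective \cite{bhatia} for the matrices $M_a^\top M_a$.
\end{remark}

\subsection{Classes That Differ in Their Covariances}

The next result is an analogue of the Hoffman--Wielandt inequality \cite{hoffman}.

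\begin{proposition}\label{prop:sort}
Let $k=2$ and $\mu_{0a}=\mu_{1a}$ for every $a$. Let $\lambda_{a1}\ge\dots\ge\lambda_{ad}$ be the eigenvalues of $\Sigma_{0a}^{-1}\Sigma_{1a}$, and put $g(x)=\log(p_0+p_1e^x)-p_1x$. The Gaussian program has value
\[
\frac12\sum_{j=1}^d\ \min_{x\in\R}\ \sum_aw_a\,g(x-\log\lambda_{aj}),
\]
and it can be solved to high accuracy.
\end{proposition}

Appendix \ref{app:alg} proves the results of this section.

\section{Limits of Optimal Steering}\label{sec:hard}

\subsection{Many Classes}

Whether the optimum is zero can be tested efficiently, by Theorem \ref{thm:char}. Our main result shows that a small optimum cannot be told from a large one.

\begin{theorem}\label{thm:gap}
Fix $\varepsilon>0$. Given a Gaussian $D$ with two groups and $q_{ia}=p_i/2$, it is NP-hard to distinguish the following cases.
\begin{itemize}
\item[\textsc{Yes}:] Some aligned $\tilde D$ with $\tilde q=q$ has $\KL{\tilde D}{D}\le\varepsilon$.
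\item[\textsc{No}:] Every ideal $\tilde D$ with equally likely groups has $\KL{\tilde D}{D}\ge1/\varepsilon$. Here $\tilde D$ need not be Gaussian and may change the class proportions.
\end{itemize}
\end{theorem}

Hence, for any constant $C$, no polynomial-time algorithm computes a number between $\mathrm{OPT}$ and $C\cdot\mathrm{OPT}+C$ unless $\mathrm P=\mathrm{NP}$. This holds for \eqref{eq:program} and for its restriction to any family that contains the aligned distributions. Divergences between Gaussians can be evaluated, so finding such a solution of the Gaussian program is NP-hard too.

The reduction encodes linear equations by classes that are very thin in a few directions. A candidate solution defines a shear from one group to the other. The shear nearly matches the classes whose equations it satisfies. A mismatched class can be repaired by shrinking one further coordinate, at a cost that is only logarithmic in the mismatch. The divergence therefore behaves like the number of violated equations. The proof is in Appendix \ref{app:gap}.

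\subsection{Two Classes}

For two classes, Section \ref{sec:alg} handles a difference in means and a difference in covariances separately. The two cannot be handled together.

\begin{theorem}\label{thm:binary}
Unless $\mathrm P=\mathrm{NP}$, neither the Gaussian program nor its affirmative action version can be solved to high accuracy for $k=m=2$. This holds even when $q_{ia}=1/4$ and, for a diagonal matrix $S$,
\begin{equation}\label{eq:instance}
P_{00}=P_{01}=\N(0,I),\qquad P_{10}=\N(v,I+S),\qquad P_{11}=\N(u,I+S).
\end{equation}
\end{theorem}

In these instances the groups differ only in the mean of one class. The theorem shows that the efficiency claim of \cite[Theorem 4.1]{sharma}, which concerns their sufficient conditions, does not extend to all ideal Gaussian distributions.

For small $S$, $u$ and $v$, the optimum is asymptotically proportional to
\begin{equation}\label{eq:phi}
\Phi(S,u,v)=\min_{U\text{ orthogonal}}\ \|SU-US\|^2+2\|Uu-v\|^2 .
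\end{equation}
We give a three-dimensional instance of \eqref{eq:phi} with a whole curve of minimizers. Copies of it, placed far apart in the spectrum of $S$, interact weakly, and we arrange these interactions to encode \textsc{Partition}. The proof is in Appendix \ref{app:binary}. A related optimization over unitary maps arises in Gromov--Wasserstein alignment of uncentered Gaussians \cite{igw}.

\section{Case Study on Small Examples}

\paragraph{The cost of using sufficient conditions.}
Let $d=1$, with unit variances, $q_{ia}=1/4$, $\mu_{00}=\mu_{01}=0$ and $\mu_{10}=-\mu_{11}=T>0$. A reflection aligns the groups, so the optimum is zero. The conditions of \cite{sharma} require the two gaps $\mu_{1a}-\mu_{0a}$ to have the same sign. One gap must then move by at least $T$, which costs at least $T^2/16$. The example also shows that the necessity part of \cite[Proposition 3.3]{sharma} needs absolute values in its condition on the means.

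\paragraph{Replacing the line search.}
Let $k=2$ with shared covariances, and let $\Delta_a$ be the Mahalanobis distance between the classes of group $a$. With $m_a=p_0p_1\Delta_a^2$, Theorem \ref{thm:convex} asks us to minimize
\[
\sum_aw_a\big(m_a-\psi(m_aR)\big)-\log(1-R)
\]
over a scalar $R\in[0,1)$. Bisection finds the global optimum. This covers the setting of the case study in \cite{sharma}.

\paragraph{Ideal but not aligned.}
Let $k=d=3$ and $m=2$, with zero means and uniform $q$. Give group $a$ the precision matrices $I$, $I+S_0/2$ and $I+B_a/2$, where
\[
S_0=\diag(-1,0,1),\qquad
B_0=\begin{pmatrix}0&0&\sqrt2\\0&0&0\\\sqrt2&0&0\end{pmatrix},\qquad
B_1=\begin{pmatrix}0&1&0\\1&0&1\\0&1&0\end{pmatrix}.
\]
In both groups $\det\Lambda_a(t)=1-t_1^2/4-t_2^2/2$ and $Q_a=0$, so the distribution is ideal. An affine map between the groups would be orthogonal and would conjugate $(S_0,B_0)$ to $(S_0,B_1)$. No such map exists, because only the first pair has a common null vector.

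\section{Discussion and Future Work}

The nearest ideal distribution is a computable target under the model of linear discriminant analysis, even with many classes and groups. With class-dependent covariances, even its divergence from the data cannot be approximated in the worst case. Allowing more flexible targets does not remove this obstacle.

Some cases remain open. Theorem \ref{thm:binary} uses exponentially small gaps, and Theorem \ref{thm:gap} uses a growing number of classes. Neither excludes an approximation scheme for the Gaussian program with a fixed number of classes. Theorem \ref{thm:gap} does not cover affirmative action. Finally, for shared-covariance inputs and $k\ge3$, we do not know whether an ideal Gaussian distribution that is not aligned can improve on Theorem \ref{thm:convex}.

\textbf{Broader Impact.} The fairness guarantees here concern Bayes optimal classifiers on the steered distribution. Moving data to that distribution generally uses class labels. A classifier trained there need not be exactly fair on unsteered data.

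\appendix

\section{Proofs for Section \ref{sec:ideal}}\label{app:ideal}

\begin{proof}[Proof of Lemma \ref{lem:posterior}]
The classifier $h_C$ is the same function of $\eta$ in every group. The law of $\eta$ given $Y=y,A=a$ is
\begin{equation}\label{eq:tilt}
\eta_y\,\nu_a(d\eta)/p_{ya},\qquad\text{where }p_{ya}=\int\eta_y\,d\nu_a=\Pr(Y=y\mid A=a).
\end{equation}
So equality of the $\nu_a$ gives both criteria, and it makes $Y$ and $A$ independent.

Conversely, fix a label $y$, a vector $c\in\R^k$ and a number $s$. Let $C_{yi}=c_i-s$, let one other prediction always cost $0$, and let the rest always cost $1$. Then $h_C=y$ when $c\cdot\eta<s$, and $h_C\ne y$ when $c\cdot\eta>s$. Under demographic parity, the groups therefore have the same distribution function for $c\cdot\eta$ at all but countably many $s$. The Cram\'er--Wold theorem gives equality of the $\nu_a$.

Under equal opportunity, the same argument shows that the laws \eqref{eq:tilt} do not depend on $a$. If $p_{ya}$ does not depend on $a$, multiply by it and sum over $y$. If $D$ is Gaussian, then $\eta_y>0$, so we can divide by $\eta_y$ and normalize. Either way we recover $\nu_a$.
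\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:char}]
Independence of $Y$ and $A$ is necessary, so assume it. Let $f_{ia}$ be the density of $P_{ia}$. The Hellinger transform of group $a$ is
\[
H_a(t)=\int\prod_if_{ia}(x)^{t_i}\,dx=\int\prod_i(\eta_i/p_i)^{t_i}\,d\nu_a .
\]
It is determined by $\nu_a$. It is also the Laplace transform, on an open set, of the vector $(\log(f_{ia}/f_{0a}))_{i\ge1}$ under $P_{0a}$. Hence it determines the law \eqref{eq:tilt} for $y=0$, and so it determines $\nu_a$. Thus $D$ is ideal exactly when the $H_a$ agree.

Gaussian integration gives
\[
-2\log H_a(t)=\log\det\Lambda_a(t)+\sum_it_i\log\det\Sigma_{ia}+Q_a(t).
\]
Suppose $\det\Lambda_a=c\det\Lambda_b$ for a constant $c$. At the vertices of the simplex this says $\det\Sigma_{ia}=c^{-1}\det\Sigma_{ib}$. The first two terms then have the same sum for $a$ and $b$, so $H_a=H_b$ if and only if $Q_a=Q_b$.

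It remains to show that $H_a=H_b$ makes $f=\det\Lambda_a/\det\Lambda_b$ constant. On any segment in the simplex, both $f$ and $\log f$ are rational functions of one variable. So $f'/f$ is the derivative of a rational function, and all its residues vanish. But $f'/f$ has a nonzero residue at every complex zero or pole of $f$. Hence $f$ has neither and is constant.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:aligned}]
Let $D$ be ideal. If $k=2$, apply an affine map in each group so that $P_{0a}=\N(0,I)$ and $P_{1a}=\N(\delta_a,\Gamma_a)$. The polynomials $\det(I+t(\Gamma_a^{-1}-I))$ are proportional and equal $1$ at $t=0$. So the $\Gamma_a$ have the same spectrum. Also
\[
Q_a(1-t,t)=t\,\delta_a^\top\Big(\Gamma_a+\frac{t}{1-t}I\Big)^{-1}\delta_a .
\]
By partial fractions, this determines the length of the projection of $\delta_a$ on each eigenspace of $\Gamma_a$. Hence the pairs $(\Gamma_a,\delta_a)$ are orthogonally equivalent.

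If one group has a shared covariance, then every $\det\Lambda_a$ is constant on the simplex. Since $\log\det$ is strictly concave, every group has a shared covariance. Transform it to $I$. At the midpoint of vertices $i$ and $j$, the function $Q_a$ equals $\|\mu_{ia}-\mu_{ja}\|^2/4$. So the class means have the same pairwise distances in all groups, and they are related by isometries.
\end{proof}

\section{Proofs for Section \ref{sec:alg}}\label{app:alg}

When $\tilde q=q$, we have $\KL{\tilde D}{D}=\sum_{i,a}q_{ia}\KL{\tilde P_{ia}}{P_{ia}}$. We also use
\begin{equation}\label{eq:kl}
2\KL{\N(\tilde\mu,\tilde\Sigma)}{\N(\mu,\Sigma)}
=(\tilde\mu-\mu)^\top\Sigma^{-1}(\tilde\mu-\mu)+\tr(\Sigma^{-1}\tilde\Sigma)-\log\det(\Sigma^{-1}\tilde\Sigma)-d .
\end{equation}
An affine change of coordinates within a group preserves both divergence and alignment.

\begin{proof}[Proof of Theorem \ref{thm:convex}]
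Choose coordinates in which $\Sigma_a=I$ and $\sum_ip_i\mu_{ia}=0$.

\emph{Reduction to a shared covariance.}
An aligned $\tilde D$ has $\tilde P_{ia}=\N(G_a\theta_i+c_a,\,G_a\Gamma_iG_a^\top)$ with $G_a$ invertible. Expression \eqref{eq:kl} is convex in $\tilde\Sigma$. So replacing every $\Gamma_i$ by $\sum_jp_j\Gamma_j$ does not increase the divergence. After reparametrizing, we may take $\Gamma_i=I$ and $\sum_ip_i\theta_i=0$. The best choice of $c_a$ is then $0$.

Put $\Theta=[\sqrt{p_0}\,\theta_0,\dots,\sqrt{p_{k-1}}\,\theta_{k-1}]E$. This is an arbitrary $d\times(k-1)$ matrix, and it determines the $\theta_i$. We obtain
\begin{equation}\label{eq:cost}
2\KL{\tilde D}{D}=\sum_aw_a\Big(\|G_a\Theta-M_a\|^2+\|G_a\|^2-2\log|\det G_a|-d\Big).
\end{equation}

\emph{Change of variables.}
Let
\[
Z=(I+\Theta\Theta^\top)^{-1/2}\Theta,\qquad H_a=G_a(I+\Theta\Theta^\top)^{1/2},\qquad R=Z^\top Z .
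\]
Then $I-R=(I+\Theta^\top\Theta)^{-1}$. Since $d\ge k-1$, every $0\preceq R\prec I$ occurs: choose $Z$ with $Z^\top Z=R$ and put $\Theta=Z(I-R)^{-1/2}$. The bracket in \eqref{eq:cost} becomes
\[
\|M_a\|^2-\log\det(I-R)+\Big(\|H_a\|^2-2\langle H_a,M_aZ^\top\rangle-2\log|\det H_a|-d\Big).
\]
Take a singular value decomposition $M_aZ^\top=U\diag(s_1,\dots,s_d)V^\top$. By von Neumann's trace inequality, an optimal $H_a$ has the form $U\diag(x_1,\dots,x_d)V^\top$ with $x_j>0$. Each $x_j$ minimizes $x^2-2s_jx-2\log x-1$. So $x_j=\chi(s_j)$, and since $\chi(s)^2-s\chi(s)=1$, the minimum is $-\psi(s_j^2)$. The $s_j^2$ are the eigenvalues of $M_aRM_a^\top$. Therefore the minimum of \eqref{eq:cost} over the $G_a$ is $F(R)$, and the formulas above recover the minimizing $\tilde D$.

\emph{Convexity.}
Differentiation gives $\psi'(t)=\chi(\sqrt t)/\sqrt t=\frac12(1+\sqrt{1+4/t})$, which is decreasing. So $\psi$ is concave on $[0,\infty)$. The trace of a concave function of a symmetric matrix is concave \cite{carlen}. As $-\log\det(I-R)$ is strictly convex, so is $F$. It tends to infinity when an eigenvalue of $R$ tends to $1$, so it has a unique minimizer.

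\emph{Running time.}
At the minimizer, the derivative of $\lambda\mapsto F(\lambda R)$ vanishes at $\lambda=1$. Writing $s_{aj}$ for the singular values of $M_aZ^\top$, this says
\[
\tr\big(R(I-R)^{-1}\big)=\sum_aw_a\sum_js_{aj}\chi(s_{aj})\le b:=d+2\sum_aw_a\|M_a\|^2 ,
\]
where we used $s\chi(s)\le2s^2+1$. So it suffices to search the convex body $0\preceq R\preceq\frac b{1+b}I$. There $F$ can be evaluated to any precision in polynomial time. It is bounded and $\frac12$-H\"older there, with constants of polynomial bit length. The ellipsoid method \cite[Chapter 4]{gls} finds an $\varepsilon$-minimizer in the required time. The norms of the resulting $\theta_i$, $G_a$ and $G_a^{-1}$ are at most exponential in a polynomial of the input length. So we can round the $\theta_i$ and the affine maps, in the original coordinates, to polynomially many bits at a further cost of $\varepsilon$. The rounded distribution is still exactly aligned.
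\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:aff}]
By Corollary \ref{cor:aligned}, every group of a feasible $\tilde D$ is an affine image of group $1$. This fixes $\Theta=M_1$ and $G_1=I$ in \eqref{eq:cost}. The choice $G_1=I$ has cost zero, so it is optimal in any case. Minimizing over all the $G_a$ gives the stated value.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sort}]
A feasible $\tilde D$ is aligned. Restoring the original means keeps it aligned and does not increase the divergence. So we may take all means to be zero and write $\tilde\Sigma_{0a}=G_aG_a^\top$ and $\tilde\Sigma_{1a}=G_a\Gamma G_a^\top$. Here $\Gamma=\diag(e^{x_1},\dots,e^{x_d})$ with $x_1\ge\dots\ge x_d$.

Fix a group and choose coordinates in which $\Sigma_{0a}=I$. Write $\Sigma=\Sigma_{1a}$ and $G=G_a$. Twice the divergence within the group is
\[
p_0\|G\|^2+p_1\tr(\Sigma^{-1}G\Gamma G^\top)-2\log|\det G|-p_1\log\det(\Sigma^{-1}\Gamma)-d .
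\]
This has a minimizer among invertible $G$. At a minimizer, $p_0G^\top G+p_1B\Gamma=I$, where $B=G^\top\Sigma^{-1}G$. Hence $B\Gamma$ is symmetric, and $B$ commutes with $\Gamma$. Multiplying $G$ on the right by an orthogonal matrix that commutes with $\Gamma$, we can make $B$ diagonal at no cost. Then $G^\top G$ is diagonal too.

So the columns of $G$ are orthogonal eigenvectors of $\Sigma$. If column $j$ has eigenvalue $\lambda_{a\pi(j)}$, its optimal squared length is $(p_0+p_1e^{x_j}/\lambda_{a\pi(j)})^{-1}$. The cost is then $\sum_jg(x_j-\log\lambda_{a\pi(j)})$. As $g$ is convex, the identity permutation is best. This proves that the stated value is a lower bound. Conversely, these columns attain $\sum_jg(x_j-\log\lambda_{aj})$ for any real $x_j$, so the bound is attained.

The optimal $x_j$ lies between the smallest and largest $\log\lambda_{aj}$, and bisection finds it. Rounding $\Gamma$ and the $G_a$ preserves alignment.
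\end{proof}

\section{Proofs for Section \ref{sec:hard}}

\subsection{Proof of Theorem \ref{thm:gap}}\label{app:gap}

In this proof $R$ is a large constant integer. An instance of Label Cover is a bipartite graph with a map $\pi_{uv}:[R]\to[R]$ on each edge $uv$. A labeling satisfies the edge if $\pi_{uv}$ sends the label of $u$ to the label of $v$. The PCP theorem and parallel repetition \cite{almss,raz} give a constant $\gamma\in(0,1)$ with the following property. For infinitely many $R$, it is NP-hard to distinguish satisfiable instances from instances in which every labeling satisfies at most an $R^{-\gamma}$ fraction of the edges.

The next lemma adapts the reduction of \cite{abss} to allow a tolerance. The \emph{residual} of an equation $\alpha\cdot z=c$ is $|\alpha\cdot z-c|$. Set $\beta=1/(R(R+2))$ and $\lambda=1/(4R^2)$.

\begin{lemma}\label{lem:lin}
For each such $R$, given a list of equations $\alpha_e\cdot z=c_e$ with nonzero $\alpha_e\in\{0,\pm1\}^n$ and $c_e\in\{0,1\}$, it is NP-hard to distinguish the following cases.
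\begin{itemize}
\item[\textsc{Yes}:] Some $z\in\{0,1\}^n$ has residual $1$ on a $\beta$ fraction of the equations and satisfies the rest.
\item[\textsc{No}:] Every $z\in\R^n$ has residual at least $\lambda$ on at least a $\beta R^\gamma/4$ fraction of the equations.
\end{itemize}
\end{lemma}

\begin{proof}
Use one variable for each pair of a vertex and a label. For each edge $uv$, list $R$ copies of each of the equations
\begin{equation}\label{eq:heavy}
\sum_{b}z_{v,b}=1,\qquad z_{v,b}-\sum_{b'\in\pi_{uv}^{-1}(b)}z_{u,b'}=0\quad(b\in[R]),
\end{equation}
and one copy of $z_{u,b'}=0$ for each $b'\in[R]$. This gives $1/\beta$ equations per edge. The indicator vector of a satisfying labeling violates exactly one of them, with residual $1$.

Suppose some $z$ contradicts the \textsc{No} statement. Call an equation bad if its residual is at least $\lambda$. By Markov's inequality, more than half of the edges have at most $R^\gamma/2$ bad equations. Label each $v$ by a $b$ that maximizes $z_{v,b}$. Label each $u$ by a uniform element of $L_u=\{b':|z_{u,b'}|\ge\lambda\}$, or arbitrarily if $L_u$ is empty.

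Consider an edge with at most $R^\gamma/2<R$ bad equations. None of \eqref{eq:heavy} is bad, and $|L_u|\le R^\gamma/2$. The label $b$ of $v$ has $z_{v,b}\ge3/(4R)$. So the sum of $z_{u,b'}$ over $\pi_{uv}^{-1}(b)$ is at least $1/(2R)$, and $L_u$ meets $\pi_{uv}^{-1}(b)$. The edge is therefore satisfied with probability at least $2R^{-\gamma}$. Hence some labeling satisfies more than an $R^{-\gamma}$ fraction of the edges.
\end{proof}

\paragraph{The instance.}
Put
\[
r=\lceil R^{-\gamma/2}/\beta\rceil\le2R^2,\qquad \delta=1/R,\qquad \theta=1/(nR^2),\qquad \tau=\theta/R^5 .
\]
For an equation $e$ and a real $j$, let $N_e(j)$ be the following Gaussian on $\R^n$. The value $\alpha_e\cdot x$ has law $\N(j,\tau^2)$. The component of $x$ orthogonal to $\alpha_e$ is an independent standard Gaussian.

Choose a finitely supported rational distribution $\rho_e$ such that $\sum_j\rho_e(j)N_e(j)$ is within $\delta/r$ of $\N(0,I)$ in total variation. To obtain it, start from $\N(0,\|\alpha_e\|^2-\tau^2)$, for which the mixture is exactly $\N(0,I)$. Round $j$ to a grid of spacing $\tau\delta/(2r)$, which costs at most $\delta/(2r)$. Then truncate the tails and round the weights, at the same cost. The support has size polynomial in $n$.

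A class is a tuple $y=(e_1,j_1,\dots,e_r,j_r)$. Its probability $p_y$ is given by drawing the pairs independently, with $e_l$ uniform and $j_l\sim\rho_{e_l}$. The features are $X=(W,X^1,\dots,X^r)\in\R\times(\R^n)^r$. In class $y$ and group $a\in\{0,1\}$, let $W\sim\N(0,1)$. Given $W$, draw independently
\[
X^l\sim N_{e_l}(j_l+a\,\theta\,c_{e_l}W),\qquad l=1,\dots,r .
\]
Each $P_{ya}$ is a nondegenerate Gaussian with rational parameters. Since $r$ is constant, the construction takes polynomial time.

\paragraph{The \textsc{Yes} case.}
Take $z$ from Lemma \ref{lem:lin}. Let $f_y$ be the number of indices $l$ for which $z$ violates $e_l$. Put $\sigma_y=1$ if $f_y=0$, and $\sigma_y=\tau/\theta$ otherwise. Obtain $\tilde P_{y0}$ from $P_{y0}$ by changing the law of $W$ to $\N(0,\sigma_y^2)$. Let $\tilde P_{y1}$ be the image of $\tilde P_{y0}$ under the shear
\[
(W,X^1,\dots,X^r)\longmapsto(W,\,X^1+\theta Wz,\dots,X^r+\theta Wz).
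\]
The shear does not depend on $y$, so with $\tilde q=q$ the result is aligned.

We apply the chain rule for divergence. In either group, $W$ contributes at most $\log(1/\sigma_y)\le5f_y\log R$. In group $0$ there is no other contribution. In group $1$, given $W$, block $l$ contributes at most
\[
\frac{\theta^2W^2}{2}\left(\frac{(\alpha_{e_l}\cdot z-c_{e_l})^2}{\tau^2}+\|z\|^2\right).
\]
Summing over $l$ and averaging over $W$ gives at most $f_y/2+r\theta^2n/2$. Since $\sum_yp_yf_y=r\beta$,
\[
\KL{\tilde D}{D}\le(R^{-\gamma/2}+\beta)\big(5\log R+\tfrac12\big)+R^{-2}.
\]
This is at most $\varepsilon$ for large $R$.

\paragraph{The \textsc{No} case.}
Let $\tilde D$ be ideal with equally likely groups. Write $D_a$ and $\tilde D_a$ for the laws of $(X,Y)$ in group $a$. Draw a vector $\zeta$ from the common law of the posterior $\tilde\eta$. Given $\zeta$, independently draw $Y\sim\zeta$ and, for each $a$, a point $X_a$ from the feature law of $\tilde D_a$ conditioned on $\tilde\eta(X_a,a)=\zeta$. Let $\Pi$ be the law of $(X_0,X_1,Y)$.

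Then $(X_a,Y)\sim\tilde D_a$. Since $\zeta$ is a function of $X_a$, the conditional law of $X_{1-a}$ given $(X_a,Y)$ is a kernel $K_a(\cdot\mid X_a)$ that does not involve $Y$. Define $\Pi_a$ by drawing $(X_a,Y)\sim D_a$ and then $X_{1-a}\sim K_a(\cdot\mid X_a)$. By the chain rule,
\begin{equation}\label{eq:two}
\KL{\tilde D}{D}=\tfrac12\KL{\Pi}{\Pi_0}+\tfrac12\KL{\Pi}{\Pi_1}.
\end{equation}
We show that $\Pi_0$ and $\Pi_1$ are nearly singular. Write $X_a=(W_a,X_a^1,\dots,X_a^r)$, and consider the events
\begin{align*}
\mathcal E_0&:\quad |\alpha_{e_l}\cdot X_0^l-j_l|<\lambda\theta\delta/2\ \text{ for all }l,\\
\mathcal E_1&:\quad |\alpha_{e_l}\cdot X_1^l-j_l-\theta c_{e_l}W_1|<\lambda\theta\delta/2\ \text{ for all }l,\quad\text{and }|W_1|\ge\delta .
\end{align*}
The threshold equals $\tau R^2/8$, and $64r/R^4\le\delta$ for large $R$. Chebyshev's inequality gives $\Pi_0(\mathcal E_0^c)\le\delta$ and $\Pi_1(\mathcal E_1^c)\le2\delta$.

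On $\mathcal E_0\cap\mathcal E_1$, the vector $z^l=(X_1^l-X_0^l)/(\theta W_1)$ has residual less than $\lambda$ on $e_l$, for every $l$. Under $\Pi_0$, the law of $X_0$ given $(e_1,\dots,e_r)$ is within $\delta$ of the standard Gaussian, and $X_1$ is generated from $X_0$ alone. So, up to total variation $\delta$, the $e_l$ are independent, uniform, and independent of $(X_0,X_1)$. Lemma \ref{lem:lin} now gives, for large $R$,
\[
\Pi_0(\mathcal E_0\cap\mathcal E_1)\le\delta+(1-\beta R^\gamma/4)^r\le\delta+e^{-R^{\gamma/2}/4}\le2\delta .
\]
Hence $\Pi_0(\mathcal E_1)\le3\delta$. Apply data processing to \eqref{eq:two} with the partition $\{\mathcal E_1,\mathcal E_1^c\}$, and then Jensen's inequality:
\[
\KL{\tilde D}{D}\ge-\log\Big(\sqrt{\Pi_0(\mathcal E_1)\Pi_1(\mathcal E_1)}+\sqrt{\Pi_0(\mathcal E_1^c)\Pi_1(\mathcal E_1^c)}\Big)
\ge-\log\big(\sqrt{3\delta}+\sqrt{2\delta}\big).
\]
The right side is at least $\frac12\log(R/10)$, which exceeds $1/\varepsilon$ for large $R$. \qed

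\subsection{Proof of Theorem \ref{thm:binary}}\label{app:binary}

We first relate steering to \eqref{eq:phi}. For a symmetric matrix $B$ and a vector $b$, put $|(B,b)|^2=\|B\|^2+2\|b\|^2$. An orthogonal $U$ acts isometrically on such pairs by $U\cdot(B,b)=(UBU^\top,Ub)$. With $\xi_0=(S,v)$ and $\xi_1=(S,u)$, we have $\Phi=\min_U|U\cdot\xi_1-\xi_0|^2$.

\begin{lemma}\label{lem:local}
Let $|\xi_0|,|\xi_1|\le\tau$, where $\tau$ is below a small absolute constant. On instance \eqref{eq:instance}, the Gaussian program has value $\Phi/64+O(\tau^3)$. Its affirmative action version has value $\Phi/32+O(\tau^3)$. The implied constants are absolute.
\end{lemma}

\begin{proof}
For $P=\N(\mu,\Sigma)$, write $\xi(P)=(\Sigma-I,\mu)$. Suppose $|\xi(P)|\le\tau$. Expanding \eqref{eq:kl} in the eigenvalues of $\Sigma^{-1}\tilde\Sigma$ shows two things. First, $\KL{\tilde P}{P}=O(\tau^2)$ implies $|\xi(\tilde P)|=O(\tau)$. Second, $|\xi(\tilde P)|=O(\tau)$ implies $\KL{\tilde P}{P}=\frac14|\xi(\tilde P)-\xi(P)|^2+O(\tau^3)$.

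Put $\zeta_{ia}=\xi(\tilde P_{ia})-\xi(P_{ia})$ and
\[
\iota_a=\Big(\tilde\Sigma_{0a}^{-1/2}\tilde\Sigma_{1a}\tilde\Sigma_{0a}^{-1/2}-I,\ \ \tilde\Sigma_{0a}^{-1/2}(\tilde\mu_{1a}-\tilde\mu_{0a})\Big).
\]
By Corollary \ref{cor:aligned}, $\tilde D$ is ideal exactly when $\iota_0=U\cdot\iota_1$ for some orthogonal $U$. When all the $\zeta_{ia}$ are $O(\tau)$,
\[
\KL{\tilde D}{D}=\frac1{16}\sum_{i,a}|\zeta_{ia}|^2+O(\tau^3),\qquad
\iota_a=\xi_a+\zeta_{1a}-\zeta_{0a}+O(\tau^2).
\]
So any ideal $\tilde D$ of cost $O(\tau^2)$ has $\sqrt\Phi\le\sum_{i,a}|\zeta_{ia}|+O(\tau^2)$. Cauchy--Schwarz over the four, or two, subgroups that may change gives the lower bounds.

For the upper bounds, take an optimal $U$ and put $\Delta=U\cdot\xi_1-\xi_0$. We may prescribe $\zeta_{0a}$ and $\iota_a$, since together they determine $\tilde P_{1a}$. For affirmative action, take $\zeta_{00}=-\Delta/2$ and $\iota_0=U\cdot\xi_1$. For all subgroups, take $\zeta_{00}=-\Delta/4$, $\zeta_{01}=U^\top\cdot\Delta/4$, $\iota_0=\xi_0+\Delta/2$ and $\iota_1=U^\top\cdot\iota_0$. Both choices are ideal and have $\zeta_{1a}=-\zeta_{0a}+O(\tau^2)$, which gives the stated costs.
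\end{proof}

Next comes the three-dimensional building block. With $S_0=\diag(-1,0,1)$, define for orthogonal $3\times3$ matrices $V$
\[
\phi(V)=\|S_0V-VS_0\|^2-8V_{13}+2,\qquad \mathcal Z=\{V:\phi(V)=0\}.
\]

\begin{lemma}\label{lem:gadget}
We have $\phi\ge0$. The values of $(V_{13},V_{23})$ on $\mathcal Z$ are exactly
\[
\Big(\frac{3+s}4,\ \pm\sqrt{\frac{1-s^2}8}\Big),\qquad s\in[-1,1].
\]
\end{lemma}

\begin{proof}
Put $p=1-V_{13}$. The middle row and column are unit vectors, so
\[
\phi(V)=2(1-V_{22}^2)+4V_{13}^2+4V_{31}^2-8V_{13}+2=4p^2+4V_{31}^2-2V_{22}^2 .
\]
The squares of the four corner entries sum to $1+V_{22}^2$. The cofactor formula gives $V_{11}V_{33}-V_{13}V_{31}=V_{22}\det V$. So for one choice of sign,
\begin{equation}\label{eq:corner}
(V_{11}\mp V_{33})^2+(V_{13}\pm V_{31})^2=(1-|V_{22}|)^2 .
\end{equation}
Hence $V_{13}-|V_{31}|\le1-|V_{22}|$, that is, $|V_{22}|\le p+|V_{31}|$. It follows that $\phi(V)\ge2(p-|V_{31}|)^2\ge0$.

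If $\phi(V)=0$, then $|V_{31}|=p$ and $|V_{22}|=2p$, so $p\in[0,\frac12]$. Equation \eqref{eq:corner} then forces $V_{11}^2=V_{33}^2$, and the corner sum shows that both equal $p(1+p)$. The last column gives $V_{23}^2=p(1-2p)$. With $s=1-4p$, these are the stated values.

Conversely, for $p\in[0,\frac12]$ put $x=\sqrt{p(1+p)}$, $y=\sqrt{p(1-2p)}$ and $z=\sqrt{(1+p)(1-2p)}$. The matrix
\[
\begin{pmatrix}x&y&1-p\\-z&2p&y\\-p&-z&x\end{pmatrix}
\]
is orthogonal and lies in $\mathcal Z$. So does the matrix obtained by negating its middle row.
\end{proof}

We now couple $N$ blocks. Given distinct reals $x_g$, weights $h_g>0$ and numbers $\kappa_g\ge0$, put
\[
J_{gg'}=\frac{h_g^2h_{g'}^2}{(x_g-x_{g'})^2},\qquad
E^*=\min_{s\in[-1,1]^N}\ \sum_{g<g'}J_{gg'}s_gs_{g'}+\sum_g\kappa_g\Big(1-\sqrt{1-s_g^2}\Big).
\]
Let $B\ge2$ bound $N$ and all of $h_g$, $1/h_g$, $\kappa_g$, $|x_g|$ and $1/|x_g-x_{g'}|$. The notation $O_B(\cdot)$ hides a factor $B^C$ with $C$ absolute.

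\begin{lemma}\label{lem:couple}
There are absolute constants $C,c>0$ such that, for every $L\ge B^C$, the construction below gives a diagonal $S$, vectors $u,v\in\R^{3N}$ and an explicit number $\Phi_0$ with
\[
L^2\big(\Phi(S,u,v)-\Phi_0\big)=E^*+O_B(L^{-c}).
\]
\end{lemma}

\begin{proof}
Let $e_1,e_2,e_3$ be the standard basis of $\R^3$, and put $d_g=\sum_{g'\ne g}J_{gg'}$. Block $g$ of the data is
\[
S^{(g)}=Lx_gI+h_gS_0,\qquad u_g=\sqrt2\,h_ge_3,\qquad
v_g=v_g^\circ+\frac{12d_ge_1+\sqrt8\,\kappa_ge_2}{4\sqrt2\,h_gL^2},
\]
where $v_g^\circ=\sqrt2\,h_ge_1$. Up to an explicit additive constant, the objective in \eqref{eq:phi} is
\[
\Psi(U)=\sum_{g,g'}\|S^{(g)}U_{gg'}-U_{gg'}S^{(g')}\|^2-4v^\top Uu+2\sum_gh_g^2 .
\]
The terms with $g=g'$ in the first sum do not involve $L$.

\emph{A minimizer is nearly block diagonal.}
Let $\omega$ be the norm of the off-diagonal blocks of $U$. Then $U_{gg}^\top U_{gg}=I+O(\omega^2)$. By polar decomposition, $U_{gg}=V^g+O(\omega^2)$ for an orthogonal $V^g$. For $g\ne g'$, the spectra of $S^{(g)}$ and $S^{(g')}$ are at least $L/(2B)$ apart. Therefore
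\[
\Psi(U)\ge\sum_gh_g^2\phi(V^g)+\frac{L^2\omega^2}{4B^2}-O_B(\omega+L^{-2}).
\]
A block diagonal matrix with blocks in $\mathcal Z$ has $\Psi=O_B(L^{-2})$. Since $\phi\ge0$, a minimizer has $\omega=O_B(L^{-2})$ and $\phi(V^g)=O_B(L^{-2})$.

Let $V=\bigoplus_gV^g$ and $K'=UV^\top-I$. Orthogonality gives $K'+K'^\top=-K'K'^\top=O_B(L^{-4})$. So
\begin{equation}\label{eq:form}
U=(I+K)V+O_B(L^{-4}),
\end{equation}
where $K=O_B(L^{-2})$ is skew-symmetric with zero diagonal blocks.

\emph{Expansion.}
Put $\hat u_g=V^gu_g$ and $T_{gg'}=v_g^\circ\hat u_{g'}^\top-\hat u_g(v_{g'}^\circ)^\top$. For every $U$ of the form \eqref{eq:form},
\begin{align*}
\Psi(U)={}&\sum_gh_g^2\phi(V^g)+\sum_{g<g'}\Big(2L^2(x_g-x_{g'})^2\|K_{gg'}\|^2-4\langle K_{gg'},T_{gg'}\rangle\Big)\\
&-L^{-2}\sum_g\big(12d_gV^g_{13}+\sqrt8\,\kappa_gV^g_{23}\big)+O_B(L^{-3}).
\end{align*}
The second sum is minimized by $K_{gg'}=T_{gg'}/(L^2(x_g-x_{g'})^2)$. Also $\|T_{gg'}\|^2=8h_g^2h_{g'}^2(1-V^g_{13}V^{g'}_{13})$. At this $K$, the second and third terms total $L^{-2}\Omega(V)$, where
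\[
\Omega(V)=16\sum_{g<g'}J_{gg'}\big(V^g_{13}V^{g'}_{13}-1\big)-\sum_g\big(12d_gV^g_{13}+\sqrt8\,\kappa_gV^g_{23}\big).
\]
Let $\Omega^*$ be the minimum of $\Omega$ on $\mathcal Z^N$. Taking its minimizer $V$ and $U=e^KV$ shows that $L^2\min\Psi\le\Omega^*+O_B(L^{-1})$.

For the lower bound we use \L ojasiewicz's inequality \cite[Section 2.6]{bcr}. For a polynomial $\phi\ge0$ on a compact semialgebraic set, with nonempty zero set $\mathcal Z$, it gives $C',c'>0$ such that $\mathrm{dist}(\cdot,\mathcal Z)\le C'\phi^{c'}$. Our $\phi$ is one fixed polynomial on the orthogonal $3\times3$ matrices, so these constants are absolute. At a minimizer of $\Psi$, each $V^g$ is thus within $O_B(L^{-2c'})$ of $\mathcal Z$. Since $\Omega$ is $O_B(1)$-Lipschitz, $L^2\min\Psi\ge\Omega^*-O_B(L^{-c})$ with $c=\min(1,2c')$.

Finally, substitute Lemma \ref{lem:gadget} into $\Omega$. The terms linear in $s_g$ cancel by the definition of $d_g$, and the positive sign of $V^g_{23}$ is best. This gives $\Omega^*=E^*-25\sum_{g<g'}J_{gg'}-\sum_g\kappa_g$. Absorb the constants into $\Phi_0$.
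\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:binary}]
The NP-complete problem \textsc{Partition} asks whether positive integers $b_1,\dots,b_n$ have a signed sum equal to zero. We use the standard encoding by running sums. Let $T=\sum_ib_i$, $\gamma=1/(4(n+2)T^2)$ and $c_i=\gamma b_i$. For a large integer $r$, apply Lemma \ref{lem:couple} with blocks $g=0,\dots,2n$ and
\[
x_g=r^g,\qquad h_{2i}^2=r^{2i+1},\quad\kappa_{2i}=2,\qquad h_{2i-1}^2=c_ir^{2i-1},\quad\kappa_{2i-1}=0 .
\]
For $g<g'$ we have $J_{gg'}=h_g^2h_{g'}^2r^{-2g'}(1+O(1/r))$. So, up to errors $O(1/r)$,
\[
J_{2i-2,2i}=1,\qquad J_{2i-2,2i-1}=J_{2i-1,2i}=c_i,
\]
and all other couplings vanish.

Write $y_i=s_{2i}$ and $t_i=s_{2i-1}$. Put $\rho_0=y_0$, $\rho_{n+1}=y_n$, and $\rho_i=y_{i-1}+c_it_i+y_i$ for $1\le i\le n$. Expanding the squares shows that $E^*+\frac12\sum_ic_i^2$ equals, up to $O(n^2/r)$, the minimum of
\begin{equation}\label{eq:energy}
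\frac12\sum_{i=0}^{n+1}\rho_i^2+\frac12\sum_{i=1}^nc_i^2(1-t_i^2)+\sum_{i=0}^n\Big(2-2\sqrt{1-y_i^2}-y_i^2\Big).
\end{equation}
Term $i$ of the last sum lies in $[0,y_i^4]$. Expression \eqref{eq:energy} is affine in each $t_i$, so we may take $t_i=\pm1$. Moreover, $\sum_i(-1)^i\rho_i=\sum_i(-1)^ic_it_i$.

If there is no partition, this alternating sum has absolute value at least $\gamma$. By Cauchy--Schwarz, \eqref{eq:energy} is at least $\gamma^2/(2(n+2))$. If there is a partition, choose $t$ so that the alternating sum vanishes. Set $y_0=0$ and $y_i=-y_{i-1}-c_it_i$. Then all the $\rho_i$ vanish and $|y_i|\le\gamma T$. So \eqref{eq:energy} is at most $(n+1)(\gamma T)^4\le\gamma^2/(16(n+2))$.

Choose $r$ polynomial in $n$ and $T$, so that the error $O(n^2/r)$ is below a tenth of this gap. Then $\log B$ is polynomial in the input length. Choose $L$ of polynomial bit length so that the error in Lemma \ref{lem:couple} is equally small. The two cases now have values of $\Phi$ on opposite sides of a computable threshold, with a gap of $2^{-\mathrm{poly}}$.

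Scale $(S,u,v)$ down so that $\max(|\xi_0|,|\xi_1|)=\tau/2$. The gap scales as $\tau^2$, so for some $\tau=2^{-\mathrm{poly}}$ it dominates the error $O(\tau^3)$ in Lemma \ref{lem:local}. Since $\sqrt\Phi$ is $1$-Lipschitz in each $\xi_a$, we can round the entries to rationals with polynomially many bits and keep the gap. Solving either program on \eqref{eq:instance} to accuracy $2^{-\mathrm{poly}}$, and evaluating the divergence of the output, then decides \textsc{Partition}.
\end{proof}

\end{document}
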